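\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
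\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{How accurately can the tangent spaces of a\\ Diffusion Maps embedding be estimated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be drawn from a Lipschitz density on an unknown closed submanifold $M\subset\R^D$ of dimension $d\ge2$ and smoothness $k\ge3$, and let $\varphi$ be its finite-dimensional diffusion map. We show that the minimax risk for estimating the tangent spaces of $\varphi(M)$ at all $n$ sample points is
\[
\inf_{\hat T}\,\sup_{P}\ \EE_{P^{\otimes n}}\min_{Q\in O(m)}\max_{1\le j\le n}
\angle\big(\hat T_j,\;Q\,T_{\varphi(X_j)}\varphi(M)\big)\ \asymp\ \Big(\frac{\log n}{n}\Big)^{\frac{k+1}{d}},
\]
where $Q$ accounts for the choice of eigenbasis. The embedded points $\varphi(X_j)$ have the same minimax rate. Bo and Meil\u{a} had obtained the exponent $\frac{k-1}{(8d+16)k}$, on a small subsample, from graph Laplacian eigenvectors. Our estimator instead fits a manifold and then debiases its diffusion map. The rate is faster than the minimax rates for the tangent spaces of $M$ and for $M$ itself, whose exponents are $\frac{k-1}{d}$ and $\frac kd$.
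\end{abstract}

\section{Introduction}

Diffusion Maps (DM) represent a manifold $M$ by its first $m$ Laplace--Beltrami eigenfunctions \cite{BN,CL}. The geometric basis of the method is the heat kernel embedding of B\'erard, Besson and Gallot \cite{BBG}. Portegies \cite{Por} proved that finitely many eigenfunctions already give an almost isometric embedding $\varphi:M\to\R^m$. When $M$ is seen only through a sample, $\varphi(M)$ must be estimated. Most work on this problem concerns the convergence of graph Laplacian eigenvectors \cite{DWW,CGL,GLV,BP}.

Bo and Meil\u{a} \cite{BM} studied the geometry of $\varphi(M)$ uniformly over a class of $d$-dimensional manifolds of smoothness $k$. Using \cite{DWW}, they estimate the points $\varphi(X_j)$ with error $(\log n/n)^{1/(8d+16)}$. They then apply the local polynomial estimator of Aamari and Levrard \cite{AL} to a subsample of size $n^{d/((8d+16)k)}$. Their main theorem bounds the tangent space error on that subsample by a multiple of
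\begin{equation}\label{eq:BM}
(\log n/n)^{\frac{k-1}{(8d+16)k}}.
\end{equation}

This paper finds the optimal rate for both targets. For Lipschitz densities, which include the uniform sampling used in \cite{BM}, it is $(\log n/n)^{(k+1)/d}$. It holds at all $n$ points simultaneously, and the logarithm is sharp. For $d=2$ and $k=3$, the exponent rises from $1/48$ to $2$. If the density is only bounded above and below, the same estimator achieves $(\log n/n)^{k/d}$. These are statements about statistical accuracy. Our estimator does not use a graph Laplacian, and we make no claim about its computational cost.

The exponent can be explained as follows. A bump of width $r\approx(\log n/n)^{1/d}$ and height $r^k$ may be missed by the sample. It tilts the tangent spaces of $M$ by $r^{k-1}$, but it changes the metric only by $r^k$. It then moves $\varphi$ by $r^{k+1}$ and $d\varphi$ by $r^k$. The key observation is that the leading change in $d\varphi$ is a linear reparametrization of $T_xM$, common to all eigenfunctions. It leaves the \emph{image} of $d\varphi$ fixed, so the tangent spaces of $\varphi(M)$ move only by $r^{k+1}$.

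Section~\ref{sec:back} sets out the model. In Section~\ref{sec:prop} we show that the first variations of $\varphi$ and of its tangent spaces are integral operators with integrable kernels. In Section~\ref{sec:finite} we fit a manifold to half of the sample and estimate these integrals from the other half. Section~\ref{sec:tangent} contains the upper and lower bounds, Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\section{Background and assumptions}\label{sec:back}

\subsection{Manifolds and the Diffusion Map}

Fix integers $d\ge2$, $k\ge3$ and $m$, and a time $t>0$. A \emph{manifold} is a closed connected $d$-dimensional $C^\infty$ submanifold of $\R^D$. Only derivatives up to order $k$ will be controlled. We write $\pi_M$ for the nearest point projection and $\II$ for the second fundamental form. For a normal vector $u$, the shape operator $S_u$ is defined by $\langle S_uv,w\rangle=\langle\II(v,w),u\rangle$. For subspaces $T,T'$, the angle $\angle(T,T')$ is the operator norm of the difference of their orthogonal projectors.

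Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$ on $M$, with orthonormal eigenfunctions $e_i$. Put
\[
\varphi_M=c_t\,(e^{-\lambda_it}e_i)_{i=1}^m,\qquad c_t=(2t)^{\frac{d+2}{4}}\sqrt2\,(4\pi)^{\frac d4},\qquad \TT_M(x)=\im (d\varphi_M)_x .
\]
When $\varphi_M$ is an embedding, $\TT_M(x)=T_{\varphi_M(x)}\varphi_M(M)$.

\begin{theorem}[Portegies \cite{Por}]\label{thm:por}
Fix lower bounds on the Ricci curvature and the injectivity radius, and an upper bound on the volume. For every sufficiently small $t$ there is $m_0$ such that, for $m\ge m_0$ and all $M$ obeying these bounds, $\varphi_M$ is an embedding and $\frac12|v|\le|d\varphi_M v|\le\frac32|v|$.
\end{theorem}

The eigenbasis is not unique, so $\varphi_M$ is defined only up to an orthogonal map. For estimates $\hat Y_j\in\R^m$ and $d$-dimensional subspaces $\hat T_j\subset\R^m$, we use the losses
\[
\ell^0=\min_{Q\in O(m)}\max_{j\le n}|\hat Y_j-Q\varphi_M(X_j)|,\qquad
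\ell^1=\min_{Q\in O(m)}\max_{j\le n}\angle\big(\hat T_j,Q\TT_M(X_j)\big).
\]
Remark~\ref{rem:signs} treats the case where only sign changes are allowed.

\subsection{Assumptions}

\begin{assumption}[Reach and volume]\label{as:reach}
The reach of $M$ is at least $\tau>0$, and $\vol M\le V$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For each $p\in M$ there is a map $F_p:B_{T_pM}(0,r_0)\to(T_pM)^\perp$ with $F_p(0)=0$, $d_0F_p=0$ and $\|d^iF_p\|\le L$ for $2\le i\le k$. The image of $\Psi_p(v)=p+v+F_p(v)$ lies in $M$ and contains $M\cap B(p,r_0)$.
\end{assumption}

Given the reach bound, the parametrizations assumed in \cite{AL,BM} can be put in this graph form by the inverse function theorem, with new constants.

\begin{assumption}[Diffusion map]\label{as:dm}
$\lambda_{m+1}-\lambda_m\ge\gamma>0$, and $|d\varphi_Mv|\ge\sigma|v|$ for all tangent vectors $v$, where $\sigma>0$.
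\end{assumption}

The gap makes truncation at $m$ unambiguous. Spectral gaps enter \cite{BM} as well, through the theorem of \cite{DWW}. We allow multiplicities among $\lambda_1,\dots,\lambda_m$, and Corollary~\ref{cor:nogap} removes Assumption~\ref{as:dm} by choosing $m$ from the data. Let $\MM$ be the class of manifolds satisfying Assumptions~\ref{as:reach}--\ref{as:dm}. The Christoffel symbol bounds and the regularity condition $(*)$ of \cite{BM} are not needed.

\begin{assumption}[Density]\label{as:dens}
For $s\in[0,1]$, the class $\PP_s$ consists of the laws on some $M\in\MM$ whose density with respect to volume satisfies $0<f_{\min}\le f\le f_{\max}$ and $|f(x)-f(y)|\le L_f|x-y|^s$.
\end{assumption}

For $s=0$ and $L_f=f_{\max}$, no continuity is required. We take $f_{\min},f_{\max}$ so that the uniform laws on all $M\in\MM$ are included. Constants $c,C>0$, and those in $O(\cdot)$, depend only on the parameters above and not on $D$. In the lower bound they may also depend on a fixed base manifold. The sample size $n$ is always assumed larger than such a constant.

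\subsection{Direct consequences of the assumptions}

We use the following standard facts for manifolds satisfying Assumptions~\ref{as:reach} and~\ref{as:smooth}.

\paragraph{Geometry \cite{Fed,AK}.} The tensors $\II$ and $\nabla\II$, the curvature and the diameter are bounded, and the injectivity radius is at least $\pi\tau$. Geodesic and Euclidean distances are comparable. Balls of radius $r\le1$ have volume of order $r^d$. For $x,x'\in M$,
\begin{equation}\label{eq:fed}
\dist(x'-x,T_xM)\le|x'-x|^2/(2\tau).
\end{equation}
If $u\perp T_yM$ and $|u|\le\tau/2$, the differential of $\pi_M$ at $y+u$ is the orthogonal projection onto $T_yM$ followed by $(I-S_u)^{-1}$. In particular, $\pi_M$ has bounded first and second derivatives on this tube.

\paragraph{Spectrum and elliptic estimates.} We have $ci^{2/d}\le\lambda_i\le Ci^{2/d}$ for $i\ge1$ \cite{HKP}. The metric is bounded in $C^2$ in the charts $\Psi_p$. The interior Schauder and $L^p$ estimates \cite[Theorems 6.2 and 9.11]{GT} therefore give $\|e_i\|_{C^2}\le C$ for $i\le m$, and
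\begin{equation}\label{eq:ell}
c\|\bw\|_{C^1}\le\|\bw\|_{W^{2,2d}}\le C\big(\|\Delta\bw+\Lambda'\bw\|_{L^{2d}}+\|\bw\|_{L^2}\big)
\end{equation}
for $\bw:M\to\R^m$ and constant matrices $\Lambda'$ of bounded norm.

\paragraph{Heat kernel.} For $0<\xi\le1$ and $a,b\in\{0,1\}$, the heat kernel satisfies
\begin{equation}\label{eq:heat}
|\nabla_x^a\nabla_y^b\,\mathsf p_\xi(x,y)|\le C\xi^{-(d+a+b)/2}e^{-c|x-y|^2/\xi}.
\end{equation}
The case $a=b=0$ is the Li--Yau bound \cite{LY}. The interior parabolic gradient estimate gives $a+b=1$. The identity $\mathsf p_\xi(x,y)=\int\mathsf p_{\xi/2}(x,z)\mathsf p_{\xi/2}(z,y)\,dz$ then gives $a=b=1$.

\paragraph{Angles.} Let $J$ be linear with $\sigma|v|\le|Jv|\le C|v|$, and let $\|A\|,\|A'\|\le\sigma/2$. Then
\begin{equation}\label{eq:angle}
\begin{aligned}
\angle\big(\im(J+A),\im(J+A')\big)&\le C\|A-A'\|,\\
\angle\big(\im(J+A),\im J\big)&\ge c\|A\|\qquad\text{if }\im A\perp\im J.
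\end{aligned}
\end{equation}

\subsection{Flowchart}

The estimator, specified in Algorithm~\ref{alg}, has three stages.
\[
\boxed{\begin{array}{c}\text{Fit }N\in\MM\text{ to the}\\ \text{first half of the sample}\end{array}}
\longrightarrow
\boxed{\begin{array}{c}\text{Compute }\varphi_N\text{ and its}\\ \text{variation kernels }K^0,K^1\end{array}}
\longrightarrow
\boxed{\begin{array}{c}\text{Correct }\varphi_N,\ d\varphi_N\text{ using}\\ \text{second half residuals}\end{array}}
\]

\section{Properties of the diffusion maps embedding under perturbation}\label{sec:prop}

In this section $N\in\MM$ is fixed, with metric $g$, and $\varphi=\varphi_N$. Integrals, operators and eigenpairs refer to $N$. Let $\Pi(x)$ be the orthogonal projector onto $\TT_N(x)$. For a symmetric endomorphism $H$ of a tangent space, or a field of them, write
\[
\beta=\tfrac12\tr H,\qquad E=\beta I-H.
\]

\subsection{First variation of $\varphi$}

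Let $\be=(e_1,\dots,e_m)^\top$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$. Let $P^\perp$ be the projector onto the orthogonal complement of $e_1,\dots,e_m$ in $L^2$. For $1\le i\le m$, put $R_i=(-\Delta-\lambda_i)^{-1}P^\perp$. By Assumption~\ref{as:dm}, the bound $\lambda_1\ge c$ and \eqref{eq:ell}, the map $R_i:L^{2d}\to W^{2,2d}$ has norm at most $C$. For a smooth field $H$, define the $m\times m$ matrices
\begin{gather*}
\mathsf B=\int\beta\,\be\be^\top,\qquad \mathsf E_{ij}=\int\langle E\nabla e_i,\nabla e_j\rangle,\qquad
\dot\Lambda=\mathsf E-\tfrac12(\mathsf B\Lambda+\Lambda\mathsf B),\\
\mathsf W=-\int_0^te^{-(t-\xi)\Lambda}\dot\Lambda e^{-\xi\Lambda}\,d\xi-\tfrac12e^{-t\Lambda}\mathsf B,
\end{gather*}
and the map $\dot\varphi=\dot\varphi[H]$ with components
\begin{equation}\label{eq:dot}
\dot\varphi_i=c_t(\mathsf W\be)_i+R_i\big(\dv(E\nabla\varphi_i)-\beta\Delta\varphi_i\big).
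\end{equation}
The next lemma is the classical perturbation theory of an isolated group of eigenvalues \cite{Kato}, with a remainder that is uniform over $\MM$.

\begin{lemma}\label{lem:expand}
Let $\|H\|_{C^1}\le\delta\le c$, and let $\varphi'$ be a diffusion map of the metric $g((I+H)\cdot,\cdot)$. Then $\|\dot\varphi\|_{C^1}\le C\delta$, and there is $Q\in O(m)$ with
\[
\|Q\varphi'-\varphi-\dot\varphi\|_{C^1}\le C\delta^2.
\]
\end{lemma}

\begin{proof}
The first claim follows from the bound on $R_i$. Put $b=\det(I+H)^{1/2}$ and $A=b(I+H)^{-1}$. In $C^1$ we have $b=1+\beta+O(\delta^2)$ and $A=I+E+O(\delta^2)$. Denote the perturbed eigenpairs by $\lambda_i',e_i'$. The min-max principle gives $\lambda_i'=\lambda_i+O(\delta)$ for $i\le m+1$.

By polar decomposition, choose $Q$ so that $\bw=Q\be'$ makes $\mathsf U=\int\bw\be^\top$ symmetric and positive semidefinite. Put $\Lambda'=Q\diag(\lambda'_1,\dots,\lambda'_m)Q^\top$. Then $Q\varphi'=c_te^{-t\Lambda'}\bw$. The eigenvalue equation $-\dv(A\nabla\bw)=b\Lambda'\bw$ reads
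\begin{equation}\label{eq:eig}
-\Delta\bw-\Lambda'\bw=\br,\qquad \br=\dv\big((A-I)\nabla\bw\big)+(b-1)\Lambda'\bw .
\end{equation}
Since $\|\br\|_{L^{2d}}\le C\delta\|\bw\|_{W^{2,2d}}$, estimate \eqref{eq:ell} gives $\|\bw\|_{W^{2,2d}}\le C$ for small $\delta$. Hence $\|\br\|_{L^{2d}}\le C\delta$.

Write $\bw=\mathsf U\be+\bv$ with $\bv=P^\perp\bw$. The two projections of \eqref{eq:eig} and the normalization $\int b\,\bw\bw^\top=I$ give
\begin{equation}\label{eq:three}
\begin{gathered}
(-\Delta-\Lambda')\bv=P^\perp\br,\qquad
\mathsf U\Lambda-\Lambda'\mathsf U=\int\br\be^\top,\\
I=\mathsf U^2+\int\bv\bv^\top+\int(b-1)\bw\bw^\top .
\end{gathered}
\end{equation}
The spectrum of $\Lambda'$ is at distance at least $c$ from every $\lambda_l$ with $l\notin\{1,\dots,m\}$. The first identity therefore gives $\|\bv\|_{L^2}\le C\delta$, and then $\|\bv\|_{W^{2,2d}}\le C\delta$. The third gives $\mathsf U=I+O(\delta)$, so $\|\bw-\be\|_{W^{2,2d}}\le C\delta$. The second gives $\Lambda'=\Lambda+O(\delta)$.

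It follows that $\br=\dot\br+O(\delta^2)$ in $L^{2d}$, where $\dot\br=\dv(E\nabla\be)+\beta\Lambda\be$. Note that $\int\dot\br\be^\top=\Lambda\mathsf B-\mathsf E$. Substituting these estimates back into \eqref{eq:three}, we obtain
\[
\mathsf U=I-\tfrac12\mathsf B+O(\delta^2),\qquad \Lambda'=\Lambda+\dot\Lambda+O(\delta^2),\qquad \|v_i-R_i\dot r_i\|_{C^1}\le C\delta^2 .
\]
Expanding $Q\varphi'=c_te^{-t\Lambda'}(\mathsf U\be+\bv)$ by Duhamel's formula finishes the proof.
\end{proof}

\subsection{Kernel bounds}

We first estimate the kernel of $R_i$. Let $G=\int_0^1\mathsf p_\xi\,d\xi$. Comparing the action on each $e_l$ shows that $R_i=G+\tilde R_i$, where
\[
\tilde R_i(x,y)=\int_0^1(e^{\xi\lambda_i}-1)\,\mathsf p_\xi(x,y)\,d\xi+\sum_{l\ge0}c_{il}\,e_l(x)e_l(y).
\]
Here $c_{il}=-\int_0^1e^{\xi(\lambda_i-\lambda_l)}d\xi$ for $1\le l\le m$, and $c_{il}=e^{\lambda_i-\lambda_l}/(\lambda_l-\lambda_i)$ otherwise. Thus $|c_{il}|\le Ce^{-\lambda_l}$. By Cauchy--Schwarz and \eqref{eq:heat} at $\xi=1$, the series is bounded together with its derivatives of order at most one in each variable.

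Put $\rho=|x-y|$. For $q>1$ we have $\int_0^1\xi^{-q}e^{-c\rho^2/\xi}d\xi\le C\rho^{2-2q}$. Using also $\xi^{-d/2}\le\xi^{-d/2-1/4}$, we get for $a,b\in\{0,1\}$
\begin{equation}\label{eq:green}
|\nabla_xG|+|\nabla_yG|\le C\rho^{1-d},\quad |\nabla_x\nabla_yG|\le C\rho^{-d},\quad
|G|+|\nabla_x^a\nabla_y^b\tilde R_i|\le C\rho^{\frac32-d}.
\end{equation}

By the definitions of $\mathsf B$ and $\mathsf E$, we can write $c_t\mathsf W\be(x)=\int W(x,y)[H(y)]\,dy$, where $W(x,y)$ is a linear map and both $W$ and $d_xW$ are bounded. For $x\ne y$ and a symmetric endomorphism $H$ of $T_yN$, define
\begin{align*}
K^0(x,y)[H]_i&=W(x,y)[H]_i-\langle\nabla_yR_i(x,y),E\nabla\varphi_i(y)\rangle-\beta R_i(x,y)\Delta\varphi_i(y),\\
K^1(x,y)[H]&=(I-\Pi(x))\,d_xK^0(x,y)[H].
\end{align*}
So $K^0[H]$ is a vector in $\R^m$, and $K^1[H]$ is a linear map from $T_xN$ to $\TT_N(x)^\perp$. The bound that \eqref{eq:green} gives for $d_xK^0$ is $\rho^{-d}$, which is not integrable. The projection $I-\Pi(x)$ gains a full power of $\rho$.

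\begin{lemma}\label{lem:kernel}
For $a\in\{0,1\}$ we have $\|K^a(x,y)\|\le C|x-y|^{1-d}$. For every smooth field $H$,
\[
\dot\varphi(x)=\int K^0(x,y)[H(y)]\,dy,\qquad (I-\Pi(x))\,d\dot\varphi_x=\int K^1(x,y)[H(y)]\,dy .
\]
\end{lemma}

\begin{proof}
Let $\|H\|\le1$. Fix $x$ and a unit vector $\zeta\perp\TT_N(x)$, and put $\psi=\langle\zeta,\varphi\rangle$. The singular part $G$ of $R_i$ does not depend on $i$. Hence \eqref{eq:green} gives
\begin{align}
K^0(x,y)[H]&=-d\varphi_y(E\nabla_yG)+O(\rho^{\frac32-d}),\label{eq:K0}\\
\zeta^\top K^1(x,y)[H]&=-(\nabla_x\nabla_yG)\,E\nabla\psi(y)-\beta\,\Delta\psi(y)\,\nabla_xG+O(\rho^{\frac32-d}).\label{eq:K1}
\end{align}
By the choice of $\zeta$ we have $\nabla\psi(x)=0$. Since $\|\psi\|_{C^2}\le C$, this implies $|\nabla\psi(y)|\le C\rho$. Both kernel bounds now follow from \eqref{eq:green}.

For the identities, restrict the time integrals in $G$ and $\tilde R_i$ to $[\xi_0,1]$. The kernels become smooth, so in \eqref{eq:dot} we may integrate by parts in $y$ and differentiate in $x$ under the integral. The truncated versions of $K^0$ and $K^1$ obey the bounds just proved, uniformly in $\xi_0$. On a fixed smooth function, the truncated operators converge to $R_i$ in $C^1$. Let $\xi_0\to0$ and apply dominated convergence.
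\end{proof}

\subsection{Normal perturbations of the manifold}

For a normal vector field $u$ on $N$ and $a\in\{0,1\}$, put
\[
\LL^au(x)=\int K^a(x,y)[-2S_{u(y)}]\,dy .
\]
This involves the values of $u$ but none of its derivatives.

\begin{proposition}\label{prop:normal}
Let $u$ be a smooth normal field with $\|u\|_{C^2}\le C$ and $\|u\|_{C^1}\le\delta\le c$, and let $M=(\id+u)(N)$. There is $Q\in O(m)$ such that, for all $x\in N$,
\begin{align*}
\big|Q\varphi_M(x+u(x))-\varphi(x)-\LL^0u(x)\big|&\le C\delta^2,\\
\angle\big(Q\TT_M(x+u(x)),\ \im(d\varphi_x+\LL^1u(x))\big)&\le C\delta^2 .
\end{align*}
\end{proposition}

\begin{proof}
The metric of $M$, pulled back by $\id+u$, corresponds to $H=-2S_u+du^\top du$. We have $\|H\|_{C^1}\le C\delta$, so Lemma~\ref{lem:expand} applies to $\varphi'=\varphi_M\circ(\id+u)$. The kernels are integrable and $\|du^\top du\|_\infty\le\delta^2$. Lemma~\ref{lem:kernel} therefore gives
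\[
\dot\varphi=\LL^0u+O(\delta^2),\qquad (I-\Pi)\,d\dot\varphi=\LL^1u+O(\delta^2).
\]
This proves the first claim. For the second, write $\Pi(x)\,d\dot\varphi_x=d\varphi_x\mathsf S$, where $\mathsf S$ is an endomorphism of $T_xN$ of norm $O(\delta)$. Then
\[
Q\,d\varphi'_x\,(I+\mathsf S)^{-1}=d\varphi_x+\LL^1u(x)+O(\delta^2).
\]
The left side has image $Q\TT_M(x+u(x))$, and \eqref{eq:angle} applies.
\end{proof}

\section{Finite sample error of the corrected diffusion map}\label{sec:finite}

Let $X_1,\dots,X_n$ be i.i.d.\ from $P\in\PP_s$, with support $M$. Indices $i\le n/2$ form the first half of the sample, and the others form the second half. Set
\[
\eps=(C_*\log n/n)^{1/d},
\]
where $C_*\ge1$ is a sufficiently large constant.

The compact subsets of $\R^D$ form a separable space under the Hausdorff distance, so we can fix a sequence that is dense in $\MM$. For each member, fix an eigenbasis and the Voronoi partition generated by a maximal $\eps$-separated subset. Each cell $\Omega$ has diameter at most $2\eps$ and volume $|\Omega|\asymp\eps^d$. Working with a sequence makes the following estimator measurable.

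\begin{algo}[Corrected diffusion map]\label{alg}\leavevmode
\begin{enumerate}
\item Let $N$ be the first manifold in the sequence with $\dist(X_i,N)\le n^{-k}$ for all $i\le n/2$. It exists because $M\in\MM$. Let $K^0,K^1$ be its kernels.
\item Put $Z_i=\pi_N(X_i)$ for all $i$. For each cell, let $n_\Omega=\#\{i>n/2:Z_i\in\Omega\}$.
\item For $j\le n$ and $a\in\{0,1\}$, compute
\[
\hat L^a_j=\sum_{\Omega:\ \dist(Z_j,\Omega)\ge\eps}\ \frac{|\Omega|}{n_\Omega}\sum_{i>n/2:\ Z_i\in\Omega}K^a(Z_j,Z_i)[-2S_{X_i-Z_i}].
\]
\item Output $\hat Y_j=\varphi_N(Z_j)+\hat L_j^0$ and $\hat T_j=\im\big((d\varphi_N)_{Z_j}+\hat L_j^1\big)$.
\end{enumerate}
If some $X_i$ is farther than $\tau/2$ from $N$, some $n_\Omega$ is zero, or some $\hat T_j$ has dimension less than $d$, output zero vectors and a fixed $d$-plane instead.
\end{algo}

\subsection{Error of the fitted manifold}

The first lemma adapts the usual estimate for functions with scattered zeros \cite{NWW}.

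\begin{lemma}\label{lem:zeros}
Let $M,N$ satisfy Assumptions~\ref{as:reach} and~\ref{as:smooth}. Let $x\in M$ and $\rho\le c$. Suppose every point of $M\cap B(x,8k^2\rho)$ is within $\rho$ of some $z\in M$ with $\dist(z,N)\le\rho^k$. Then $y=\pi_N(x)$ satisfies
\[
|x-y|\le C\rho^k,\qquad\angle(T_xM,T_yN)\le C\rho^{k-1}.
\]
\end{lemma}

\begin{proof}
The hypothesis gives $|x-y|\le2\rho$. Let $F_y$ be the graph function of $N$ at $y$, and let $\Psi_x$ be the chart of $M$ at $x$. Define $\Theta(y+v+w)=w-F_y(v)$ for $v\in T_yN$ with $|v|<r_0$ and $w\perp T_yN$. This map vanishes on $N\cap B(y,r_0)$.

The map $h=\Theta\circ\Psi_x$ has bounded derivatives up to order $k$ on the closed ball of radius $R=4k^2\rho$. If $|v|\le R-\rho$, the hypothesis at $\Psi_x(v)$ provides $z=\Psi_x(v')$ with $|v'-v|\le\rho$ and $|h(v')|\le C\rho^k$. Such points $v'$ are $2\rho$-dense in the ball.

Let $q$ be the Taylor polynomial of degree $k-1$ at $0$ of the component of $h$ along any unit vector. Then $|q(v')|\le C\rho^k$. Markov's inequality on a ball \cite{Kel} states that $\sup|\nabla q|\le k^2R^{-1}\sup|q|$. Thus $\sup|q|\le C\rho^k+\frac12\sup|q|$. We conclude that $|h(0)|\le C\rho^k$ and $\|d_0h\|\le C\rho^{k-1}$. Finally, $h(0)=x-y$, and $d_0h$ is the projection onto $(T_yN)^\perp$ restricted to $T_xM$.
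\end{proof}

\begin{lemma}\label{lem:pilot}
With probability at least $1-n^{-k-2}$, we have $M=(\id+u)(N)$ for a smooth normal field $u$ on $N$ such that
\begin{gather}
\|u\|_\infty\le C\eps^k,\qquad\|du\|_\infty\le C\eps^{k-1},\qquad\|u\|_{C^2}\le C,\label{eq:u}\\
\sup_{x\in N}\int_{|y-x|\ge\eps}|x-y|^{2-2d}\,|u(y)|^2\,dy\le C\eps^{2k+2-d}.\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
Take an $\eps/2$-net of $M$ with $O(\eps^{-d})$ points. A ball of radius $\eps/2$ about a net point misses the first half with probability at most $e^{-cn\eps^d}$. For large $C_*$, the first half is therefore $\eps$-dense in $M$ with probability at least $1-n^{-k-3}$. On this event, Lemma~\ref{lem:zeros} applies at every $x\in M$ with $\rho=\eps$.

By the formula for $d\pi_N$, the differential of $\pi_N|_M$ has an inverse of norm at most $2$. The image of $\pi_N|_M$ is open and closed, so it is all of $N$. Suppose that $x\ne x'$ have the same projection $y$. Then $x'-x\perp T_yN$, so $\dist(x'-x,T_xM)\ge|x'-x|/2$. By \eqref{eq:fed}, $|x'-x|\ge\tau$, which contradicts $|x'-x|\le C\eps^k$. Thus $\pi_N|_M$ is a diffeomorphism. Write its inverse as $\id+u$.

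Lemma~\ref{lem:zeros} gives the bound on $\|u\|_\infty$, and the inverse function theorem gives the bound on $\|u\|_{C^2}$. For a unit vector $v\in T_yN$, the tangential part of $du(v)$ is $-S_uv=O(\eps^k)$. Its normal part is that of $v+du(v)$, a vector tangent to $M$ of length at most $2$, so it is $O(\eps^{k-1})$. This proves \eqref{eq:u}.

For $d\ge3$, \eqref{eq:var} follows from $\int_{|y-x|\ge\eps}|x-y|^{2-2d}dy\le C\eps^{2-d}$. For $d=2$ this argument loses a logarithm. Appendix~\ref{app:two} proves \eqref{eq:var} in that case, outside a further event of probability at most $n^{-k-3}$.
\end{proof}

\subsection{Error of the correction}

\begin{proposition}\label{prop:mc}
With probability at least $1-n^{-k-1}$, the conclusion of Lemma~\ref{lem:pilot} holds, every $n_\Omega$ is positive, and
\[
\max_{j\le n}\ \max_{a\in\{0,1\}}\|\hat L_j^a-\LL^au(Z_j)\|\le C\eps^{k+s}.
\]
\end{proposition}

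\begin{proof}
Condition on a first half for which the conclusion of Lemma~\ref{lem:pilot} holds. Then $X_i-Z_i=u(Z_i)$. The points $Z_i$ with $i>n/2$ are i.i.d.\ on $N$ with density
\[
f_N(y)=f(y+u(y))\det(I-2S_u+du^\top du)^{1/2}=f(y+u(y))\,(1+O(\eps^k)).
\]
By Assumption~\ref{as:dens}, their conditional density on a cell $\Omega$ is $|\Omega|^{-1}(1+O(\eps^s))$. Also $f_N\ge f_{\min}/2$. For large $C_*$, Chernoff's bound gives $n_\Omega\ge cn|\Omega|$ for all cells, with probability at least $1-n^{-k-2}$.

Fix $j$ and $a$. Condition further on $X_j$ and on the cell containing each $Z_i$, $i>n/2$, and assume that the counts satisfy this bound. The cell of $Z_j$ does not occur in $\hat L_j^a$. Hence $\hat L_j^a$ is now a sum of independent terms, with weights $|\Omega|/n_\Omega\le C/n$.

\emph{Bias.} The omitted cells lie in $B(Z_j,3\eps)$. By Lemma~\ref{lem:kernel} and \eqref{eq:u}, the conditional mean differs from $\LL^au(Z_j)$ by at most
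\[
C\eps^k\int_{B(Z_j,3\eps)}|y-Z_j|^{1-d}dy+C\eps^{k+s}\int_N|y-Z_j|^{1-d}dy\le C\eps^{k+1}+C\eps^{k+s}.
\]

\emph{Fluctuation.} Each term has norm at most $Cn^{-1}\eps^{k+1-d}\le C\eps^{k+1}/\log n$. By \eqref{eq:var}, the variances sum to at most
\[
\frac Cn\int_{|y-Z_j|\ge\eps}|y-Z_j|^{2-2d}|u(y)|^2dy\le\frac{C\eps^{2k+2}}{\log n}.
\]
By Bernstein's inequality, for $A\ge1$ each coordinate deviates from its mean by more than $A\eps^{k+1}$ with probability at most $2n^{-cA}$. Take $A$ large. A union bound over $j$, $a$ and the at most $md$ coordinates completes the proof.
\end{proof}

\subsection{Related results}

For graph Laplacians, Calder, Garc\'ia Trillos and Lewicka \cite{CGL} prove the rate $(\log n/n)^{1/(d+4)}$ in the uniform norm and in an approximate Lipschitz norm. Garc\'ia Trillos, Li and Venkatraman \cite{GLV} reach $n^{-2/(d+4)}$, up to logarithms, in $H^1$, and they name tangent planes of spectral embeddings as a motivation. Bae and Polonik \cite{BP} give first-order expansions that allow multiplicities. Chaubet and Divol \cite{CD} find minimax rates for density-weighted Laplacians on a known manifold. They also propose plugging in an estimated manifold when $M$ is unknown. The lower bounds of \cite{GLV,CD} arise from the unknown density in the operator, so they do not apply to $\varphi_M$, which depends on $M$ alone.

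For fitted manifolds, geodesic distances are approximated to order $\eps^{k-1}$ in \cite{SRD} and to order $\eps^k$ in \cite{ABL}. That a normal displacement changes the metric in proportion to its size, with its slope entering only quadratically, is well known for surface finite elements \cite{Dem,BDO}. For Lipschitz densities, our error is one order smaller than this displacement.

Step 3 of Algorithm~\ref{alg} is a one-step correction with sample splitting, a standard device in functional estimation \cite{BR,CD}. Integrating an approximation residual by Monte Carlo goes back to Bakhvalov \cite{Bak}, and the stratification is as in Haber \cite{Hab}. The closest analogue of Proposition~\ref{prop:mc} that we know is Heinrich's work on weakly singular integral operators \cite{Hei}, where the domain is known and the algorithm chooses its sample points.

\section{The minimax error of tangent space estimation}\label{sec:tangent}

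\subsection{Upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge2$, $k\ge3$ and $s\in[0,1]$. The output of Algorithm~\ref{alg} satisfies
\[
\sup_{P\in\PP_s}\EE_{P^{\otimes n}}\min_{Q\in O(m)}\max_{1\le j\le n}
\Big(|\hat Y_j-Q\varphi_M(X_j)|+\angle\big(\hat T_j,Q\TT_M(X_j)\big)\Big)\le C\Big(\frac{\log n}{n}\Big)^{\frac{k+s}{d}}.
\]
In particular, for Lipschitz densities the rate is $(\log n/n)^{(k+1)/d}$.
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{prop:mc}. There $\hat L_j^1=O(\eps^k)$, so the default output is not used. Apply Proposition~\ref{prop:normal} with $\delta=C\eps^{k-1}$ at the points $x=Z_j$, for which $x+u(x)=X_j$. Together with \eqref{eq:angle}, it bounds the loss by $C(\eps^{2k-2}+\eps^{k+s})$. This is $O(\eps^{k+s})$, because $2k-2\ge k+1$.

The complementary event has probability at most $n^{-k-1}$, and the loss is always bounded. Indeed, angles are at most $1$ and $|\varphi_M|,|\varphi_N|\le C$. Whenever $\hat L_j^0$ is used, it satisfies $|\hat L^0_j|\le C\sum_\Omega|\Omega|\dist(Z_j,\Omega)^{1-d}\le C$, the sum being over the cells in Step 3.
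\end{proof}

\begin{corollary}[No spectral assumption]\label{cor:nogap}
Impose only Assumptions~\ref{as:reach} and~\ref{as:smooth} on $M$, together with the density conditions of Assumption~\ref{as:dens}. Take $t$ and $m_0$ as in Theorem~\ref{thm:por}. There are a constant $m_1$ and a data-dependent dimension $\hat m\in[m_0,m_1)$ for which the bound of Theorem~\ref{thm:upper} holds with $m=\hat m$.
\end{corollary}

\begin{proof}
The eigenvalue bounds give $m_1$ such that $\lambda_{m_1}\ge\lambda_{m_0}+1$ for all these manifolds. Each of them therefore satisfies Assumption~\ref{as:dm} for some $m\in[m_0,m_1)$, with $\gamma=1/m_1$ and $\sigma=1/2$. In Step 1, select $N$ from a dense sequence in this larger class, and let $\hat m$ be the first such index for $N$. The preceding proofs use Assumption~\ref{as:dm} only for $N$, so they apply unchanged.
\end{proof}

\subsection{Lower bound}

Call $M_0\in\MM$ \emph{interior} if $(\id+u)(M_0)\in\MM$ for every smooth $u:M_0\to\R^D$ of sufficiently small $C^k$ norm. Every member of $\MM$ becomes interior once the constants in Assumptions~\ref{as:reach}--\ref{as:dm} are relaxed. This follows from the stability of the reach \cite[Theorem 4.19]{Fed}, the inverse function theorem, the min-max principle and Lemma~\ref{lem:expand}.

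We need to know that the singularity allowed by Lemma~\ref{lem:kernel} is really present. The following lemma is proved in Appendix~\ref{app:nondeg}.

\begin{lemma}\label{lem:nondeg}
Let $N\in\MM$ be other than a round $2$-sphere, and let $a\in\{0,1\}$. There are normal coordinates about some point of $N$, a smooth unit normal field $\nu$ on this chart, a unit vector $\theta\in\R^d$, a number $\kappa\in(0,\frac14)$ and a nonzero vector or matrix $\mathbf k$ such that, in these coordinates,
\[
\big\|r^{d-1}K^a(x,y)[-2S_{\nu(y)}]-\mathbf k\big\|\le\tfrac12\|\mathbf k\|
\]
whenever $0<r\le\kappa$, $|q|\le\kappa$, $x\in B(q-r\theta,\kappa r)$ and $y\in B(q,\kappa r)$.
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $k\ge3$, and suppose that $\MM$ has an interior point $M_0$. Let $P_M$ be the uniform law on $M$. For $a\in\{0,1\}$ and all large $n$,
\[
\inf\ \sup_{M\in\MM}\ \EE_{P_M^{\otimes n}}\,\ell^a\ \ge\ c\Big(\frac{\log n}{n}\Big)^{\frac{k+1}{d}},
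\]
where the infimum is over all estimators. The supremum may be restricted to any fixed $C^k$ neighbourhood of $M_0$. Consequently, $(\log n/n)^{(k+1)/d}$ is the minimax rate over $\PP_1$ for both losses.
\end{theorem}

\begin{proof}
We use many bumps, at least one of which is likely to receive no sample point. Kim and Zhou \cite{KZ} used many bumps to obtain the sharp logarithm for the Hausdorff loss. If $M_0$ is a round $2$-sphere, first replace it by a nearby non-round ellipsoid, which is again interior. Apply Section~\ref{sec:prop} and Lemma~\ref{lem:nondeg} with $N=M_0$.

\emph{Step 1: the hypotheses.} Let $r=(c_0\log n/n)^{1/d}$ and $J=\lfloor r^{-1/4}\rfloor$, with $c_0$ to be chosen. For $1\le l\le J$, define in the chart
\[
q_l=20\,l\sqrt r\,\theta,\qquad U_l=B(q_l,\kappa r),\qquad U_l'=B(q_l-r\theta,\kappa r).
\]
These $2J$ balls are disjoint, and $\max_l|q_l|\to0$. Fix a smooth nonzero $\chi\ge0$ with compact support in $B(0,\kappa)$. For a small constant $\eta>0$ and $\omega\in\{0,1\}^J$, put
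\[
u_\omega(y)=\eta r^k\sum_l\omega_l\,\chi\Big(\frac{y-q_l}{r}\Big)\nu(y),\qquad M_\omega=(\id+u_\omega)(M_0),\qquad\alpha=\eta r^{k+1}.
\]
Since $\|u_\omega\|_{C^k}\le C\eta$, each $M_\omega$ lies in $\MM$ and in the prescribed neighbourhood. Proposition~\ref{prop:normal} provides orthogonal matrices $Q_\omega$, with remainder at most $C\eta^2r^{2k-2}\le C\eta\alpha$.

If $a=0$, let $D_\omega(z)=Q_\omega\varphi_{M_\omega}(z+u_\omega(z))-\varphi(z)$. If $a=1$, let $D_\omega(z)$ be the projector onto $Q_\omega\TT_{M_\omega}(z+u_\omega(z))$ minus $\Pi(z)$. In both cases, by \eqref{eq:angle},
\[
c\|\LL^au_\omega(z)\|-C\eta\alpha\le\|D_\omega(z)\|\le C\|\LL^au_\omega(z)\|+C\eta\alpha .
\]
By Lemma~\ref{lem:kernel}, any one bump contributes at most $C\alpha$ to $\LL^au_\omega(z)$. At most one centre is closer than $\sqrt r$ to $z$. The other bumps together contribute at most $CJ\eta r^{k+d}r^{(1-d)/2}\le Cr^{1/4}\alpha$. If $\omega_l=1$ and $z\in U_l'$, Lemma~\ref{lem:nondeg} shows that the contribution of bump $l$ has norm at least $c\alpha$. None of these constants depends on $\eta$. We can therefore fix $\eta$ and $c_1>0$ so that, for large $n$,
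\begin{enumerate}
\item[(i)] $\|D_\omega\|\le C\alpha$ everywhere;
\item[(ii)] $\|D_\omega(z)\|\le c_1\alpha$ if $z$ is at distance at least $\sqrt r$ from every $q_l$ with $\omega_l=1$;
\item[(iii)] $\|D_\omega(z)\|\ge6c_1\alpha$ if $z\in U_l'$ and $\omega_l=1$.
\end{enumerate}

\emph{Step 2: an unobserved bump.} Put $Z_j=\pi_{M_0}(X_j)$. Let $\mathcal E_l$ be the event that $U_l$ is the first of $U_1,\dots,U_J$ to contain no $Z_j$, that $U_l'$ contains some $Z_j$, and that the $Z_j$ are $\sqrt r$-dense in $M_0$. These events are disjoint. We claim that their union has probability tending to $1$, uniformly in $\omega$.

Under each hypothesis the $Z_j$ are i.i.d.\ with density between $c$ and $C$. For small $c_0$, each $U_l$ is therefore empty with probability at least $(1-Cr^d)^n\ge n^{-1/(8d)}$. Since $J\ge n^{1/(5d)}$, the expected number of empty balls tends to infinity. The emptiness indicators are pairwise negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to $1$.

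Now condition on which sample points fall in which $U_l$. This determines the first empty index $l$. Since $Jr^d\to0$, with probability tending to $1$ at least $n/2$ points lie outside $U_1,\dots,U_J$. Each of them independently falls in $U_l'$ with probability at least $cr^d$, and $nr^d\to\infty$. Finally, $\sqrt r$-density fails with probability at most $Cr^{-d/2}\exp(-cnr^{d/2})\to0$. This proves the claim.

\emph{Step 3: no orthogonal map can hide the bump.} Let $\omega_l=0$, and let $\omega'$ differ from $\omega$ only at $l$. A sample in $\mathcal E_l$ lies on $M_\omega$ if and only if it lies on $M_{\omega'}$. For such a sample, we claim that the losses of any estimator under the two hypotheses satisfy
\begin{equation}\label{eq:sep}
\ell:=\ell^a_\omega+\ell^a_{\omega'}\ge c_1\alpha .
\end{equation}
By the triangle inequality, there is $Q\in O(m)$ such that, at every $Z_j$,
\[
|Q(\varphi+D_{\omega'})-(\varphi+D_\omega)|\le\ell\quad(a=0),\qquad
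\|Q(\Pi+D_{\omega'})-(\Pi+D_\omega)Q\|\le\ell\quad(a=1).
\]
Put $\Phi=(Q-I)\varphi$ in the first case and $\Phi=Q\Pi-\Pi Q$ in the second. Then
\begin{equation}\label{eq:Phi}
\big|\,\|\Phi(Z_j)\|-\|D_{\omega'}(Z_j)\|\,\big|\le\ell+\|D_\omega(Z_j)\|\qquad\text{for all }j.
\end{equation}
The function $\Phi$ lies in a fixed finite-dimensional space of smooth functions on $M_0$, so $\mathrm{Lip}(\Phi)\le C\|\Phi\|_\infty$. The $\sqrt r$-density of the $Z_j$, together with \eqref{eq:Phi} and (i), gives
\[
\|\Phi\|_\infty\le2\max_j\|\Phi(Z_j)\|\le C(\ell+\alpha).
\]
Choose $Z_j\in U_l'$. By density, also choose $Z_{j'}$ at distance between $\sqrt r$ and $5\sqrt r$ from $q_l$. From \eqref{eq:Phi}, (ii) and (iii), we get $\|\Phi(Z_j)\|\ge5c_1\alpha-\ell$ and $\|\Phi(Z_{j'})\|\le2c_1\alpha+\ell$. The Lipschitz bound now yields
\[
3c_1\alpha-2\ell\le C\sqrt r\,(\ell+\alpha),
\]
which implies \eqref{eq:sep} for large $n$.

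\emph{Step 4: averaging.} With respect to the $n$-fold product of $d$-dimensional Hausdorff measure on $\bigcup_\omega M_\omega$, the sample has density $p_\omega=(\vol M_\omega)^{-n}\mathbf 1_{M_\omega^n}$. For $\omega,\omega'$ as above, the volumes differ by $O(r^{k+d})=o(1/n)$. Hence $\min(p_\omega,p_{\omega'})\ge\frac13(p_\omega+p_{\omega'})$ on $\mathcal E_l$. Pair the hypotheses along coordinate $l$ and use \eqref{eq:sep}:
\begin{align*}
2^{-J}\sum_\omega\EE_\omega\ell^a_\omega
&\ge2^{-J}\sum_l\sum_{\omega:\,\omega_l=0}\int_{\mathcal E_l}\big(\ell^a_\omega p_\omega+\ell^a_{\omega'}p_{\omega'}\big)\\
&\ge\frac{c_1\alpha}{3}\,2^{-J}\sum_\omega P_{M_\omega}^{\otimes n}\Big(\bigcup_l\mathcal E_l\Big)\ \ge\ \frac{c_1\alpha}{6}.
\end{align*}
Since $\alpha=\eta(c_0\log n/n)^{(k+1)/d}$, the theorem follows.
\end{proof}

\subsection{Remarks and discussion}

\begin{remark}[Signs]\label{rem:signs}
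Suppose that consecutive eigenvalues among $\lambda_1,\dots,\lambda_{m+1}$ differ by at least $\gamma$ throughout the class. Then the proof of Lemma~\ref{lem:expand} can be run for each index $i$ separately, with $P^\perp$ projecting off $e_i$ alone. This changes only the finite-rank parts of the kernels, and $Q$ becomes a diagonal matrix of signs. With these kernels, Theorem~\ref{thm:upper} holds for sign changes in place of $O(m)$, as in \cite{BM}. Theorem~\ref{thm:lower} holds for this larger loss as well.
\end{remark}

\begin{remark}[Comparison with arbitrary manifolds]
The minimax exponent for tangent spaces of arbitrary $C^k$ manifolds is $(k-1)/d$ \cite{AL}. There is no conflict with Theorem~\ref{thm:upper}, because the coordinates of $\varphi(M)$ solve elliptic equations determined by the metric. The cancellation in Lemma~\ref{lem:kernel} is akin to the gain of regularity in harmonic coordinates \cite{DK}.
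\end{remark}

\begin{remark}[Curves]
For $d=1$, integrating \eqref{eq:heat} gives $|\nabla G|\le C\rho^{-1/4}$ and $|\nabla_x\nabla_yG|\le C\rho^{-1}$, and the other quantities in \eqref{eq:green} are bounded. Hence $\|K^a\|\le C\rho^{-1/4}$. In Proposition~\ref{prop:mc}, the bias becomes $O(\eps^{k+3/4}+\eps^{k+s})$, each term is $O(\eps^{k+3/4}/\log n)$, and the variance is $O(\eps^{2k+1}/\log n)$. The same algorithm therefore has risk $O((\log n/n)^{k+\min(s,1/2)})$. We do not claim optimality for $d=1$ or for $s<1$.
\end{remark}

\section{Conclusion}

For $d\ge2$, $k\ge3$ and Lipschitz sampling densities, the DM embedding and its tangent spaces can be recovered at every sample point with error of order
\[
\Big(\frac{\log n}{n}\Big)^{\frac{k+1}{d}},
\]
and no estimator does better in the minimax sense. This replaces \eqref{eq:BM} by the optimal rate. We leave open whether the eigenvectors of a sparse matrix built from the sample can attain it.

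\appendix
\section{Appendix}

\subsection{The variance bound for surfaces}\label{app:two}

We prove \eqref{eq:var} for $d=2$, on the event where \eqref{eq:u} holds. The idea is that most of $M$ is sampled at a scale finer than $\eps$.

Put $\rho=\eps(\log n)^{-1/(2k)}$, so that $\rho\ge n^{-1/2}$. Fix a maximal $\rho/2$-separated set of centres in $M$. The open balls of radius $\rho/4$ about them are disjoint. Call a centre \emph{empty} if its ball contains no point of the first half. Any $h$ given centres are all empty with probability at most $e^{-h\mu}$, where $\mu=cn\rho^2\ge c(\log n)^{2/3}$.

Fix a centre $z$ and a radius $R=2^i\eps$ with $0\le i\le\log n$. The ball $B(z,R)$ contains at most $A=CR^2/\rho^2$ centres. Let
\[
h=\big\lceil eAe^{-\mu/2}+2(k+5)\mu^{-1}\log n\big\rceil .
\]
The probability that at least $h$ of them are empty is at most
\[
(eA/h)^he^{-h\mu}\le e^{-h\mu/2}\le n^{-k-5}.
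\]
There are $O(n\log n)$ pairs $(z,R)$. With probability at least $1-n^{-k-3}$, each pair therefore has fewer than its $h$ empty centres. Note that $h\rho^2\le C(R^2e^{-\mu/2}+\eps^2)$.

Let $\mathcal B$ be the set of $y\in N$ such that $y+u(y)$ is within $(8k^2+1)\rho$ of an empty centre. For $x\in N$, the empty centres that account for $\mathcal B\cap B(x,R)$ lie in $B(z,2R)$, where $z$ is a centre nearest to $x$. Hence
\[
\vol(\mathcal B\cap B(x,R))\le C(R^2e^{-\mu/2}+\eps^2).
\]
Summing over dyadic annuli gives
\[
\int_{\mathcal B\setminus B(x,\eps)}|x-y|^{-2}|u(y)|^2dy\le C\eps^{2k}\sum_{0\le i\le\log n}(e^{-\mu/2}+4^{-i})\le C\eps^{2k}.
\]
For $y\notin\mathcal B$, Lemma~\ref{lem:zeros} applies at $y+u(y)$ with radius $\rho$. It gives $|u(y)|^2\le C\rho^{2k}=C\eps^{2k}/\log n$. Since $\int_{|y-x|\ge\eps}|x-y|^{-2}dy\le C\log n$, these points also contribute $O(\eps^{2k})$. \qed

\subsection{Proof of Lemma~\ref{lem:nondeg}}\label{app:nondeg}

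\paragraph{Leading terms.} On the fixed smooth manifold $N$ we use the heat kernel expansion \cite[Theorem 2.30]{BGV}. Near the diagonal, with $\rho$ now the geodesic distance and $j_0$ large,
\[
\mathsf p_\xi(x,y)=(4\pi\xi)^{-d/2}e^{-\rho^2/(4\xi)}\sum_{j=0}^{j_0}\xi^jA_j(x,y)+O(1).
\]
The $A_j$ are smooth, $A_0(x,x)=1$, and the remainder is bounded in $C^2$ for $0<\xi\le1$.

Write $y=\exp_x(\rho\theta)$ with $|\theta|=1$, and identify tangent spaces by parallel transport. Let $c_d=1/\vol(S^{d-1})$. Differentiating the expansion and integrating over $\xi$ gives, uniformly as $\rho\to0$,
\[
\rho^{d-1}\nabla_xG\to c_d\theta,\qquad\rho^{d-1}\nabla_yG\to-c_d\theta,\qquad\rho^d\,\nabla_x\nabla_yG\to c_d(I-d\cdot\theta\theta^\top).
\]
For $\zeta\perp\TT_N(x)$, let $\Sigma$ be the Hessian at $x$ of $\psi=\langle\zeta,\varphi\rangle$. Then $\nabla\psi(y)=\rho\Sigma\theta+O(\rho^2)$ and $\Delta\psi(y)=\tr\Sigma+O(\rho)$. By \eqref{eq:K0} and \eqref{eq:K1},
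\begin{align}
\rho^{d-1}K^0(x,y)[H]&\to c_d\,d\varphi_x(E\theta),\label{eq:lim0}\\
\rho^{d-1}\zeta^\top K^1(x,y)[H]&\to-c_d\big[(I-d\cdot\theta\theta^\top)E\Sigma\theta+\beta(\tr\Sigma)\,\theta\big].\label{eq:lim1}
\end{align}
The convergence is uniform, and the limits are continuous in their arguments. It therefore suffices to find a point, a unit normal $\nu$ and a direction $\theta$ for which the relevant limit is nonzero when $H=-2S_\nu$. The lemma then follows by centring the chart at that point, extending $\nu$ smoothly and taking $\kappa$ small.

The limit \eqref{eq:lim0} is nonzero for some $\theta$ as soon as $E\ne0$. If \eqref{eq:lim1} vanishes for all $\theta$, then $E\Sigma\theta$ is always parallel to $\theta$, and so
\begin{equation}\label{eq:deg}
E\Sigma=\mu I\quad\text{and}\quad(d-1)\mu=\beta\tr\Sigma\qquad\text{for some }\mu\in\R.
\end{equation}
We will find a point at which $E\ne0$ and \eqref{eq:deg} fails.

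\paragraph{Every nonempty open set contains a point with $\Sigma\ne0$ for some $\zeta$.} Otherwise $\nabla^2\varphi$ takes values in $\TT_N$ on a connected open set, so $\TT_N$ is constant there. A closed manifold cannot be immersed in $\R^d$, so $m>d$. Thus $\langle\zeta,\varphi\rangle$ is constant on that set for some $\zeta\ne0$. Applying polynomials in $\Delta$ without constant term, we see that each eigenspace component of $\langle\zeta,\varphi\rangle$ vanishes there. An eigenfunction that vanishes on an open set is zero \cite{Aro}. This contradicts the linear independence of $e_1,\dots,e_m$.

\paragraph{The case $d=2$.} A closed totally umbilical surface is a round sphere. So there is an open set with a unit normal field for which $H$ is not a multiple of the identity. There $E$ is a nonzero traceless symmetric $2\times2$ matrix, so it is invertible and its inverse is traceless. Choose a point of this set with $\Sigma\ne0$. If \eqref{eq:deg} held, $\Sigma=\mu E^{-1}$ would be traceless. This would force $\mu=0$ and then $\Sigma=0$, a contradiction.

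\paragraph{The case $d\ge3$.} At a point of $N$ farthest from the origin, the outward radial direction is normal and makes $H=-2S_\nu$ positive definite. This remains true nearby for a smooth extension of $\nu$. Choose a nearby point with $\Sigma\ne0$. There $\beta>0$ and $\tr E=(d-2)\beta$, so $E\ne0$. Write the eigenvalues of $H$ as $\beta h_i$, where $h_i>0$ and $\sum_ih_i=2$. The eigenvalues of $E$ are $\beta(1-h_i)$. Suppose that \eqref{eq:deg} holds.

If $\mu=0$, then $\Sigma$ is nonzero, symmetric and traceless, so its rank is at least two. From $E\Sigma=0$, two of the $h_i$ equal $1$. This is impossible, because there are at least three positive $h_i$ and their sum is $2$.

If $\mu\ne0$, then $\Sigma=\mu E^{-1}$. The second equation in \eqref{eq:deg} becomes $\sum_i(1-h_i)^{-1}=d-1$, that is,
\[
\sum_i\frac{h_i}{1-h_i}=-1 .
\]
Some $h_i$, say $h_1$, must then exceed $1$. Put $w=\sum_{i\ge2}h_i=2-h_1<1$. We obtain
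\[
\sum_i\frac{h_i}{1-h_i}\le-\frac{2-w}{1-w}+\frac{w}{1-w}=-2,
\]
a contradiction. \qed

\end{document}
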